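# A Direct Proof of the Risk Bound for Convex Co-Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo (2017) proved a distribution-free risk bound for a convex co-embedding model of matrix completion with side information. In this paper, we derive that bound from the variance of a sample mean. The bias of the model is absorbed into the features, and the squared loss is expressed through one rank-one random matrix whose norm is at most an increment of the loss. The only imported result is McDiarmid's inequality. Under the original assumptions, the argument gives a stronger bound: one of the two complexity terms disappears, and the other loses its logarithmic factor.

## Introduction

Matrix completion with side information predicts the missing entries of a matrix from its observed entries and from features of its rows. The co-embedding model of Guo (2017) combines these two sources in one parameter matrix of bounded nuclear norm. Its main guarantee, Theorem 1 of that paper, bounds the expected risk by the empirical risk, a confidence term and two complexity terms.

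The existing analysis goes through Rademacher complexity. This approach symmetrizes the empirical process, removes the loss by a contraction inequality, and then estimates the complexity of nuclear norm balls. We show that the theorem needs none of these steps.

Our proof rests on two observations. First, the bias only centers the predictions, so it can be absorbed into the features without increasing their norms. Second, the part of the squared loss that depends on the parameters is a linear function of a single rank-one random matrix, and the Lipschitz assumption bounds the Frobenius norm of that matrix. One variance computation then controls all feasible predictors at once.

## Related Work

**Risk Bounds for Matrix Completion** The proof in the supplement of (Guo 2017) builds on the Rademacher analysis of (Chiang, Hsieh, and Dhillon 2015). That analysis treats a feature term and an additive matrix term separately. It uses complexity bounds for linear prediction (Kakade, Sridharan, and Tewari 2008) and the bound of (Shamir and Shalev-Shwartz 2014), which depends on a random matrix theorem (Latała 2005). Finer bounds for inductive matrix completion are given in (Ledent et al. 2021). For multi-label learning with missing labels, Yu et al. (2014) obtain a dimension-free bound and note that a Frobenius norm constraint gives the same worst-case guarantee as a nuclear norm constraint. We also pass to the Frobenius norm.

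**Risk Bounds for Linear Prediction** Once the bias is absorbed, the standard way to finish would be the Rademacher bound for a Euclidean ball (Bartlett and Mendelson 2002). That route avoids random matrix theory, but it still needs symmetrization and contraction (Ledoux and Talagrand 1991; Meir and Zhang 2003). We avoid both by expanding the square.

The expansion is a known device. Bach (2024, Chapter 4) uses it for quadratic losses, bounding the deviations of three empirical moments separately, and this is the closest earlier argument. Related moment estimates appear in (Shawe-Taylor and Cristianini 2003). Eliminating the bias with a centering matrix is also known, and Guo (2017) does so when deriving the optimization algorithm. Our contribution is to combine these devices through inequality (8) below, which yields the Lipschitz dependence that the theorem requires. Applying concentration only once, to the whole deviation, preserves the constant in the confidence term.

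## Approach

In this section, we recall the model and prove the bound.

**Notation** We write $\mathbf 1$ for the all-ones vector, $1_j$ for the $j$-th standard basis vector, and $X_i$ for the $i$-th row of $X$. The vector $\mathrm{vec}(X)$ stacks the columns of $X$. The Frobenius norm $\|X\|_F$ and the nuclear norm $\|X\|_{tr}$ are the $\ell_2$ and $\ell_1$ norms of the singular values, so $\|X\|_F\le\|X\|_{tr}$. The centering matrix is $H=I_N-\frac1N\mathbf 1\mathbf 1^\top$.

### The Convex Co-Embedding Model

Let $Y\in\{0,1\}^{N\times L}$ be the label matrix, let $\tilde X\in\mathbb R^{N\times d}$ be the rescaled feature matrix, and let $\rho,\tau>0$. With $A=[I_d,\mathbf 0_{d,N}]$ and $\overline A=[\mathbf 0_{N,d},I_N]$, define

$$
\tilde\Lambda=\begin{bmatrix}\tilde XA-\overline A\\ \sqrt\rho\,\overline A\end{bmatrix},\qquad
\tilde Y=\begin{bmatrix}\mathbf 0_{N,L}\\ \sqrt\rho\,Y\end{bmatrix},\qquad
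\mathbf h=\begin{bmatrix}\mathbf 1\\ \mathbf 0_{N,1}\end{bmatrix}.
$$

The model (Guo 2017, equations (11) and (12)) fits the observed entries of $\tilde Y$ by least squares, using the predictors

$$
f_M(i,j)=(\tilde\Lambda M+\mathbf h\mathbf b^\top)_{ij},\qquad
\mathbf b=\frac1N M^\top(\overline A-\tilde XA)^\top\mathbf 1. \tag{1}
$$

The feasible class is $\mathcal F=\{f_M: M\in\mathbb R^{(d+N)\times L},\ \|M\|_{tr}\le\tau\}$.

The observed positions $s_a=(i_a,j_a)$, $a=1,\dots,m$, are independent draws from an arbitrary distribution on the positions of $\tilde Y$. For a scalar or matrix function $\phi$ of a position, let $P\phi$ be its mean under this distribution, and let $\widehat P\phi=\frac1m\sum_a\phi(s_a)$. The loss is $\ell(x,y)=(x-y)^2$, and the expected and empirical risks are

$$
R_\ell(f)=P\,\ell(f(i,j),\tilde Y_{ij}),\qquad
\widehat R_\ell(f)=\widehat P\,\ell(f(i,j),\tilde Y_{ij}).
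$$

As in the original theorem, the loss is bounded by $\mathcal B_\ell$ and is $\mathcal L_\ell$-Lipschitz in its first argument. We need these properties at each position only on the values that predictors in $\mathcal F$ take there. Finally, put

$$
\kappa=\max\Big(\sqrt\rho,\ \max_i\sqrt{\|\tilde X_i\|_2^2+1}\Big),\qquad
n_{\max}=\max(2N,L),\qquad d_{\max}=\max(d+N,L).
$$

### Theoretical Analysis

We first absorb the bias.

**Proposition 1** *If $\tilde X$ is centered, that is, $\mathbf 1^\top\tilde X=0$, then*

$$
f_M(i,j)=U_iM1_j,\qquad\text{where}\quad
U=\begin{bmatrix}\tilde X&-H\\ \mathbf 0_{N,d}&\sqrt\rho\,I_N\end{bmatrix}, \tag{2}
$$

*and $\|U_i\|_2\le\kappa$ for every $i$.*

*Proof:* Centering gives $\mathbf 1\mathbf b^\top=\frac1N\mathbf 1\mathbf 1^\top\overline AM$. Hence the first $N$ rows of $\tilde\Lambda M+\mathbf h\mathbf b^\top$ are $\tilde XAM-H\overline AM$, while the last $N$ rows are $\sqrt\rho\,\overline AM$. This is (2). The squared norm of $U_i$ is $\|\tilde X_i\|_2^2+1-\frac1N$ for $i\le N$ and $\rho$ for $i>N$. ■

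We use the bounded differences inequality (McDiarmid 1989) in the following form. Suppose that a real function $\Delta$ of $m$ independent variables changes by at most $c$ when any one variable is replaced. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\Delta\le\mathbb E\Delta+c\sqrt{\tfrac m2\log\tfrac1\delta}. \tag{3}
$$

**Theorem 1** *Let $\tilde X$ be centered and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
R_\ell(f)\le\widehat R_\ell(f)+\mathcal B_\ell\sqrt{\frac{\log\frac1\delta}{2m}}+\frac{\sqrt2\,\tau\kappa\mathcal L_\ell}{\sqrt m}. \tag{4}
$$

*In particular, on the same event, every optimal solution $f^*$ satisfies the bound of (Guo 2017, Theorem 1), whatever the value of its constant $C\ge0$:*

$$
\begin{aligned}
R_\ell(f^*)\le{}&\widehat R_\ell(f^*)+\mathcal B_\ell\sqrt{\frac{\log\frac2\delta}{2m}}+4\tau\kappa\mathcal L_\ell\sqrt{\frac{\log 2d_{\max}}m}\\
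&+\min\left\{4\mathcal L_\ell\tau\sqrt{\frac{\log 2n_{\max}}m},\ \sqrt{36C\mathcal L_\ell\mathcal B_\ell\frac{\tau(\sqrt{2N}+\sqrt L)}m}\right\}.
\end{aligned} \tag{5}
$$

*Proof:* For a feasible $M$ and a position $(i,j)$, put

$$
\mathbf w=\mathrm{vec}(M)/\tau,\qquad
\mathbf z=\tau\,\mathrm{vec}(U_i^\top1_j^\top),\qquad
r=\|\mathbf z\|_2,\qquad y=\tilde Y_{ij}\ge0. \tag{6}
$$

Then $\|\mathbf w\|_2\le1$, and Proposition 1 gives $f_M(i,j)=\mathbf w^\top\mathbf z$ and $r=\tau\|U_i\|_2\le\tau\kappa$. Expanding the square,

$$
\ell(\mathbf w^\top\mathbf z,y)=y^2+\mathbf w^\top G\begin{bmatrix}\mathbf w\\1\end{bmatrix},
\qquad\text{where}\quad G=\mathbf z\,[\,\mathbf z^\top,\ -2y\,]. \tag{7}
$$

The matrix $G$ depends on the position but not on $M$. Both $0$ and $-r$ are feasible predictions at $(i,j)$: take $M=0$ and, if $U_i\ne0$, the rank-one matrix $M=-\tau U_i^\top1_j^\top/\|U_i\|_2$. The Lipschitz assumption therefore gives

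$$
\|G\|_F=r\sqrt{r^2+4y^2}\ \le\ r^2+2ry=\ell(-r,y)-\ell(0,y)\ \le\ \mathcal L_\ell\, r\ \le\ \tau\kappa\mathcal L_\ell. \tag{8}
$$

Since $\widehat PG$ is an average of $m$ independent copies of $G$,

$$
\mathbb E\|PG-\widehat PG\|_F^2=\frac{P\|G\|_F^2-\|PG\|_F^2}{m}\le\frac{(\tau\kappa\mathcal L_\ell)^2}{m}. \tag{9}
$$

Let $\Delta=\sup_{f\in\mathcal F}\big(R_\ell(f)-\widehat R_\ell(f)\big)$. The two vectors multiplying $G$ in (7) have norms at most $1$ and $\sqrt2$, so the Cauchy–Schwarz inequality gives

$$
\Delta\le(Py^2-\widehat Py^2)+\sqrt2\,\|PG-\widehat PG\|_F.
$$

The first term has mean zero. Hence (9) yields $\mathbb E\Delta\le\sqrt2\,\tau\kappa\mathcal L_\ell/\sqrt m$.

The losses lie in $[0,\mathcal B_\ell]$, so replacing one sampled position changes each $\widehat R_\ell(f)$, and therefore $\Delta$, by at most $\mathcal B_\ell/m$. Now (3) gives (4).

Finally, (4) implies (5) because $f^*\in\mathcal F$, $\log\frac1\delta\le\log\frac2\delta$, $\sqrt2\le4\sqrt{\log 2d_{\max}}$, and the minimum in (5) is nonnegative. ■

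## Extension to Other Losses

The proof of the original theorem is now complete. A Rademacher analysis also applies to variants of the model in which the loss is clipped or the predictions are constrained further. For completeness, we show that (5) holds for these variants too. The argument is the classical one of symmetrization and contraction (Ledoux and Talagrand 1991; Meir and Zhang 2003), with the two steps merged. Theorem 1 does not depend on it.

**Proposition 2** *Let $\tilde X$ be centered, and fix a nonempty class $\mathcal F'\subseteq\mathcal F$. Let $\ell$ be any loss that, at each position, is $\mathcal L_\ell$-Lipschitz and takes values in $[0,\mathcal B_\ell]$ on the predictions of $\mathcal F'$. With probability at least $1-\delta$, every $f\in\mathcal F'$ satisfies (4) with the factor $\sqrt2$ in its last term replaced by $2$, and hence satisfies (5).*

*Proof:* Use the notation (6), with a subscript for the position, and let $\mathbf w,\mathbf v$ range over the vectors that represent $\mathcal F'$. Put $g_s(\mathbf w)=\ell(\mathbf w^\top\mathbf z_s,y_s)$ and $R=\mathbb E_s\,g_s$. Let $s,t$ be independent positions, let $\epsilon$ be an independent uniform sign, and put $D=g_t-g_s$. For any fixed bounded function $F$,

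$$
\begin{aligned}
2\,\mathbb E\sup_{\mathbf w}\,(F+R-g_s)(\mathbf w)
&\le\mathbb E\sup_{\mathbf w,\mathbf v}\big[F(\mathbf w)+F(\mathbf v)+D(\mathbf w)-D(\mathbf v)\big]\\
&\le\mathbb E\sup_{\mathbf w,\mathbf v}\big[F(\mathbf w)+F(\mathbf v)+\mathcal L_\ell|(\mathbf w-\mathbf v)^\top\mathbf z_s|+\mathcal L_\ell|(\mathbf w-\mathbf v)^\top\mathbf z_t|\big]\\
&\le\mathbb E\sup_{\mathbf w,\mathbf v}\big[F(\mathbf w)+F(\mathbf v)+2\mathcal L_\ell|(\mathbf w-\mathbf v)^\top\mathbf z_s|\big]\\
&=2\,\mathbb E\sup_{\mathbf w}\big[F(\mathbf w)+2\mathcal L_\ell\,\epsilon\,\mathbf w^\top\mathbf z_s\big].
\end{aligned}
$$

The first line uses Jensen's inequality and the fact that $D$ and $-D$ have the same law. The second uses the Lipschitz property. The third bounds the supremum of an average by the average of two identically distributed suprema. In the last line, symmetry in $\mathbf w,\mathbf v$ removes the absolute value, and the supremum splits into one term for each sign.

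Apply this inequality to $s_1,\dots,s_m$ in turn, each time conditioning on the other positions and signs and taking $F$ to be the sum of the other $m-1$ terms. With $\Delta$ now defined over $\mathcal F'$, we obtain

$$
m\,\mathbb E\Delta=\mathbb E\sup_{\mathbf w}\sum_a(R-g_{s_a})(\mathbf w)
\le2\mathcal L_\ell\,\mathbb E\Big\|\sum_a\epsilon_a\mathbf z_{s_a}\Big\|_2
\le2\tau\kappa\mathcal L_\ell\sqrt m,
$$

since $\mathbb E\|\sum_a\epsilon_a\mathbf z_{s_a}\|_2^2=\sum_a\mathbb E\|\mathbf z_{s_a}\|_2^2\le m\tau^2\kappa^2$. Apply (3) as before, and note that $2\le4\sqrt{\log 2d_{\max}}$. ■

## Conclusion

We proved the risk bound for convex co-embedding by absorbing the bias, expanding the squared loss, and computing the variance of one sample mean. The proof needs no symmetrization, contraction or spectral norm estimate. It also shows that the last term of the original bound and its logarithmic dependence on the dimensions can be removed.
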